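\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Least-Favorable Distribution for Estimation in $\ell_\infty$\\ Is Uniform on Five Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sharp constant in the minimax risk of estimating a distribution on a countable alphabet under the $\ell_\infty$ norm. With $n$ samples the risk is $(\kappa+o(1))/\sqrt n$, where $\kappa=0.60485\ldots$ has a closed form, and the empirical distribution attains it. Up to relabeling, there is exactly one asymptotically least-favorable distribution: the uniform distribution on five symbols. Cohen, Kontorovich and Livshitz (2026) had shown that a fair coin is least favorable up to an unspecified constant factor. The coin turns out to attain about $66\%$ of the worst-case risk.
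\end{abstract}

\section{Introduction}

Let $\hat p$ be the empirical distribution of $n$ independent draws from a distribution $p$ on a countable alphabet. Which $p$ makes the expectation of
\[
\|\hat p-p\|_\infty=\sup_{i\ge1}|\hat p_i-p_i|
\]
largest? Two effects compete. Concentrating the mass raises the variance of each coordinate, while spreading it gives the supremum more coordinates to choose from.

The question goes back to \citet{KP}. \citet[Theorem 2.1]{CKL} answered it up to constants: the worst-case risk has order $n^{-1/2}$, and for large $n$ the distribution $(\frac12,\frac12,0,\dots)$ attains a constant fraction of it. At that resolution the two effects cannot be weighed against each other, because every fixed distribution other than a point mass has risk of order $n^{-1/2}$. Here we solve the problem at the level of the leading constant, where the answer becomes unique.

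\paragraph{Contributions (informal).}
\begin{itemize}
\item \textbf{The least-favorable distribution.} The uniform distribution on five symbols attains a $1-O(\log n/\sqrt n)$ fraction of the worst-case risk. Every sequence of distributions that attains a $1-o(1)$ fraction converges to it after relabeling.
\item \textbf{The minimax constant.} We compute the leading constant in closed form and show that no estimator improves on it.
\item \textbf{A Gaussian extremal inequality.} Among all partitions of $[0,1]$ into intervals, five equal parts maximize the expected largest absolute increment of a Brownian bridge. Proving this is the main work of the paper.
\end{itemize}

\section{Main Results}

\paragraph{Setting.}
For a distribution $p$ on $\N$, put $\Delta_n(p)=\E_p\|\hat p-p\|_\infty$. Let $p^\downarrow$ be the nonincreasing rearrangement of $p$, and let $U_k$ be uniform on $\{1,\dots,k\}$. For a nonnegative vector $p$ with $\sum_ip_i\le1$, let $G=G(p)$ be the increments of a standard Brownian bridge over disjoint intervals of lengths $p_i$. This vector is centered Gaussian with covariance $\Sigma=\operatorname{diag}(p)-pp^\top$. Define
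\[
\Psi(p)=\E\|G(p)\|_\infty,\qquad W(p)=\sqrt{2\pi}\,\Psi(p),
\]
and
\[
\kappa=\frac{\sqrt{10}\,\bigl(3\arccos\frac37-\pi\bigr)+\sqrt6\,\bigl(2\pi-6\arccos\frac57\bigr)}{\pi\sqrt{2\pi}}=0.60485\ldots
\]

\subsection{The sharp constant and the least-favorable distribution}

\begin{theorem}[Five symbols are least favorable]\label{thm:main}
There is a universal constant $C$ for which the following hold.
\begin{enumerate}
\item[(i)] For every $n\ge2$,
\[
\Delta_n(U_5)\ge\Bigl(1-\frac{C\log n}{\sqrt n}\Bigr)\Delta_n(p)\qquad\text{for all distributions $p$ on $\N$,}
\]
and
\[
\Bigl|\sup_p\Delta_n(p)-\frac{\kappa}{\sqrt n}\Bigr|\le\frac{C\log n}{n}.
\]
\item[(ii)] A sequence of distributions $p^{(n)}$ satisfies $\sqrt n\,\Delta_n(p^{(n)})\to\kappa$ if and only if $\|p^{(n)\downarrow}-U_5\|_1\to0$.
\item[(iii)] With the infimum taken over all estimators,
\[
\lim_{n\to\infty}\sqrt n\,\inf_{\tilde p}\sup_p\E_p\|\tilde p-p\|_\infty=\kappa .
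\]
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
Part (i) replaces the unspecified factor in \citet[Theorem 2.1]{CKL} by one that tends to $1$. By part (ii), no other fixed distribution has this property, up to relabeling. For the fair coin, $\Delta_n(U_2)/\sup_p\Delta_n(p)\to0.659\ldots$. The theorem is asymptotic: we do not claim that $U_5$ is the exact maximizer of $\Delta_n$ at each finite $n$.

\subsection{The Gaussian extremal problem}

\begin{theorem}[Extremal partition]\label{thm:gauss}
Every nonnegative sequence $p$ with $\sum_ip_i\le1$ satisfies $\Psi(p)\le\kappa$, with equality if and only if $p^\downarrow=U_5$.
\end{theorem}

\begin{lemma}[Small alphabets]\label{lem:values}
For $K=2,3,4$, the unique maximizer of $W$ over distributions on $K$ symbols is $U_K$, and the maxima are $1$, $\sqrt2$ and $3/2$. Moreover,
\[
W(U_5)=\sqrt{2\pi}\,\kappa=1.5161\ldots,\qquad W(U_6)<1.516,\qquad W(U_7)<1.516 .
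\]
\end{lemma}

\paragraph{Remark.}
The two statements together cover every alphabet size. On $K\ge2$ symbols, the asymptotically least-favorable distribution is $U_{\min\{K,5\}}$.

\section{Related Work}

\citet{KP} gave distribution-dependent and data-dependent bounds on $\|\hat p-p\|_\infty$ over countable alphabets. The closest result to ours is that of \citet{CKL}. Their proof decouples the multinomial counts and applies local Glivenko--Cantelli bounds \citep{CK,BV}, and both steps lose constant factors. For the $\ell_1$ loss on a fixed alphabet the sharp constant is known \citep{KOPS,HJW}. That loss is a sum over coordinates, so their dependence does not affect the risk of $\hat p$.

The analogue of Theorem~\ref{thm:gauss} for Brownian motion is due to \citet{Amb}. For independent Gaussians of total variance one, he showed that the expected sup-norm is at most $\sqrt{2/\pi}=0.797\ldots$, with equality when at most two variances are nonzero. We follow his plan of integrating by parts, comparing two coordinates, and reducing to uniform vectors. In his setting the partial derivatives are ordered like the variances, so all critical points are uniform on their support. For the bridge, the derivative $D_i$ in \eqref{eq:D} multiplies weights that grow with $p_i$ by coefficients that shrink, and that argument no longer applies. Lemmas~\ref{lem:seven}--\ref{lem:last} replace it.

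The quantity $W(p)$ is the first intrinsic volume of a polytope; see \citet{KLZ} for this classical correspondence. Formula \eqref{eq:edges} below is the usual sum of edge lengths times external angles. The smoothing of the maximum that we use is standard in Gaussian comparison arguments \citep{Cha}.

\section{Proofs}

We first deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:gauss}. We then show that a maximizer of $\Psi$ on a finite alphabet has at most seven atoms, that all but the smallest are equal, and that the smallest is no exception. Lemma~\ref{lem:values} and two one-dimensional inequalities are proved in the appendix.

\subsection{Proof of Theorem \ref{thm:main}}

By \citet{KMT}, the uniform empirical process $\alpha_n$ can be coupled with a Brownian bridge $\mathbb B$ so that
\[
\mathbb P\bigl(\sqrt n\,\|\alpha_n-\mathbb B\|_\infty>c_1\log n+x\bigr)\le c_2e^{-c_3x}\qquad(x>0),
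\]
with universal positive constants. The vector $\sqrt n(\hat p-p)$ has the law of the increments of $\alpha_n$ over intervals of lengths $p_i$. Hence
\begin{equation}\label{eq:kmt}
\sup_p\bigl|\sqrt n\,\Delta_n(p)-\Psi(p)\bigr|\le C'\log n/\sqrt n\qquad(n\ge2),
\end{equation}
and (i) follows from Theorem~\ref{thm:gauss}.

The nonincreasing nonnegative sequences of sum at most one form a compact set under coordinatewise convergence. On this set
\[
\E\sup_{i>L}|G_i|\le\Bigl(3\sum_{i>L}p_i^2\Bigr)^{1/4}\le(3/L)^{1/4},
\]
so $\Psi$ is continuous. Its maximizer is unique, so $\Psi(p^{(n)})\to\kappa$ if and only if $p^{(n)\downarrow}\to U_5$ coordinatewise. By Scheff\'e's lemma this is convergence in $\ell_1$. With \eqref{eq:kmt}, this proves (ii).

The upper bound in (iii) comes from (i). For the lower bound we use the H\'ajek--Le Cam theorem \citep[Theorem 8.11]{vdV}. It implies that if a model is differentiable in quadratic mean at a point, with nonsingular information $\mathcal I$, and $\psi$ is a differentiable parameter, then the lower limit of $\sqrt n$ times the minimax risk for $\psi$ in any norm is at least the expected norm of $\mathcal N(0,\dot\psi\mathcal I^{-1}\dot\psi^\top)$. For the five-cell multinomial model at $U_5$ with $\psi=p$, this is the law of $G(U_5)$, and the bound is $\kappa$. \qed

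\subsection{Tie weights and optimality conditions}

Fix $k\ge5$, put $m=k-2$, and let $p$ be a probability vector with $k$ positive entries. Let $\phi_i$ be the $\mathcal N(0,p_i)$ density and $\varphi(w)=\prod_i\phi_i(w_i)$. On the hyperplane $\sum_iw_i=0$, the vector $G$ has density $\sqrt{2\pi}\,\varphi$ with respect to any $k-1$ coordinates. Throughout, $t=\|w\|_\infty$ and $\theta_h=(t^2-w_h^2)/2\ge0$.

For $i\ne j$ and $\eps\in\{-1,+1\}$, define the $m$-dimensional cone and its weight
\[
C_{ij}^\eps=\Bigl\{w:\ \sum_hw_h=0,\ \ w_i=\eps w_j=t\Bigr\},\qquad b_{ij}^\eps=\int_{C_{ij}^\eps}\varphi .
\]
We call the other $m$ coordinates \emph{free}. They lie in $[-t,t]$ and sum to $-(1+\eps)t$. Integrals over the cone are taken with respect to $t$ and any $m-1$ free coordinates. Since $C_{ji}^\eps=\eps C_{ij}^\eps$, the order of $i,j$ is irrelevant for even integrands. We omit $\eps$ from statements that hold for both signs. Four elementary facts will be used.

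\begin{enumerate}
\item[(F1)] Exchanging $w_i$ and $w_l$ maps $C_{lj}$ onto $C_{ij}$ and multiplies $\varphi$ by $\exp((1/p_l-1/p_i)\theta_i)$. This factor is at least one if $p_i\ge p_l$.
\item[(F2)] If $i,l$ are free, $p_i\ge p_l$ and $g$ is nondecreasing, then $\int\varphi\,g(\theta_i)\le\int\varphi\,g(\theta_l)$. Indeed, of two points related by the exchange, $\varphi$ favors the one with $|w_i|\ge|w_l|$.
\item[(F3)] Under the law proportional to $\varphi$ on a cone, $\E\sum_hw_h^2/p_h=m$. To see this, differentiate $\int\varphi(\lambda w)=\lambda^{-m}\int\varphi$ at $\lambda=1$.
\item[(F4)] Any convolution of the functions $\phi_h\mathbf 1_{[-t,t]}$ is even and log-concave, hence nonincreasing on $[0,\infty)$.
\end{enumerate}

For distinct $i,l,j$, let $d_j^\eps(i,l)=(b_{ij}^\eps-b_{lj}^\eps)/(p_i-p_l)$. By (F1), this extends continuously to $p_i=p_l$, and
\begin{equation}\label{eq:dlow}
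d_j(i,l)\ge\frac1{p_ip_l}\int_{C_{lj}}\varphi\,\theta_i>0\qquad\text{if }p_i\ge p_l .
\end{equation}
With sums over $j\notin\{i,l\}$ and both signs, put
\begin{equation}\label{eq:T}
S(i,l)=\sum_{j,\eps}d_j^\eps(i,l),\qquad
T(i,l)=4b_{il}^++\sum_{j,\eps}\Bigl[2b_{lj}^\eps-(1-2p_i+2\eps p_j)\,d_j^\eps(i,l)\Bigr].
\end{equation}
Each square bracket is unchanged when $i$ and $l$ are interchanged.

\begin{lemma}[Moving mass between two atoms]\label{lem:pair}
The derivative of $\Psi$ in the direction $e_i-e_l$ is $-\sqrt{2\pi}\,(p_i-p_l)\,T(i,l)$. In particular, at a local maximum along this direction, $T(i,l)\ge0$, with equality if $p_i\ne p_l$. Furthermore, for every $p$ and every $j\notin\{i,l\}$,
\begin{equation}\label{eq:sign}
T(i,l)+S(i,l)\ge2\bigl(d_j^-(i,l)-d_j^+(i,l)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Approximate $N(w)=\|w\|_\infty$ by $\lambda^{-1}\log\sum_\ell e^{\lambda\ell(w)}$, where $\ell$ runs over the $2k$ forms $\pm w_i$. The Hessian of this function is $\lambda\sum_{\{\ell,\ell'\}}\pi_\ell\pi_{\ell'}(\ell-\ell')^{\otimes2}$, with probability weights $\pi_\ell\propto e^{\lambda\ell}$. Condition on $\ell(G)-\ell'(G)$ and use $\pi_\ell\pi_{\ell'}\le e^{-\lambda|\ell-\ell'|}$. By dominated convergence, $\lambda\E\pi_\ell\pi_{\ell'}$ tends to the density of $\ell(G)-\ell'(G)$ at zero times $\mathbb P(\ell(G)=N(G)\mid\ell(G)=\ell'(G))$, and it stays bounded locally in $p$. The limit is $\sqrt{2\pi}\,b_{ij}^\eps$ for each of the pairs $\pm\{w_i,\eps w_j\}$, and zero for $\{w_i,-w_i\}$. So the expected Hessian tends to $2\sqrt{2\pi}\,\Gamma$, where
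\[
\Gamma=\sum_{i<j}\sum_\eps b_{ij}^\eps\,(e_i-\eps e_j)^{\otimes2}.
\]
In the limit, Gaussian interpolation and integration by parts give
\begin{equation}\label{eq:stein}
d\Psi=\sqrt{2\pi}\operatorname{tr}(\Gamma\,d\Sigma)=\sqrt{2\pi}\sum_iD_i\,dp_i,\qquad
\E[G_j\,\partial_iN(G)]=2\sqrt{2\pi}\,(\Gamma\Sigma)_{ij},
\end{equation}
where
\begin{equation}\label{eq:D}
D_i=\Gamma_{ii}-2(\Gamma p)_i=\sum_{j\ne i}\sum_\eps b_{ij}^\eps\,(1-2p_i+2\eps p_j).
\end{equation}
Subtracting gives $D_l-D_i=(p_i-p_l)T(i,l)$, which is the derivative formula. If $p_i=p_l$ and $T(i,l)<0$, then separating the two masses increases $\Psi$, because $T$ is continuous.

For \eqref{eq:sign} we may assume $p_i>p_l$, by symmetry and continuity. Since $2(\Gamma\Sigma)_{ij}=p_j(2\Gamma_{ij}+D_i-\Gamma_{ii})$,
\[
\E\bigl[G_j(\partial_iN-\partial_lN)(G)\bigr]=\sqrt{2\pi}\,p_j(p_i-p_l)\bigl(2(d_j^--d_j^+)-T-S\bigr).
\]
Let $\rho_t$ be the convolution of $\phi_h\mathbf 1_{[-t,t]}$ over $h\notin\{i,l,j\}$. The left side also equals
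\[
2\sqrt{2\pi}\int_0^\infty\!\!\int_{-t}^t\bigl(\phi_i(t)\phi_l(a)-\phi_l(t)\phi_i(a)\bigr)
\int_0^tz\phi_j(z)\bigl(\rho_t(t+a+z)-\rho_t(t+a-z)\bigr)\,dz\,da\,dt .
\]
The first difference is nonnegative, and the second is nonpositive by (F4).
\end{proof}

\subsection{A maximizer has at most seven atoms}

In this subsection and the next, $p_1\ge\dots\ge p_k>0$, and we abbreviate
\[
y=p_1,\quad u=p_{k-1},\quad v=p_k,\quad\sigma=u+v .
\]
Written without arguments, $d_j$, $S$ and $T$ refer to the pair $(k-1,k)$.

\begin{lemma}[The two smallest atoms]\label{lem:seven}
Suppose that $T\ge0$. Then $k\le7$ and
\begin{equation}\label{eq:sigma}
\sigma\ge\min\Bigl\{\frac{m(1-2y)}{2(m+3)},\ \frac{m-2}{m+10}\Bigr\}.
\end{equation}
If $k=7$, then also $v\ge4u/11$.
\end{lemma}

\begin{proof}
\textbf{A lower bound on $d_j$.} Fix $j\le k-2$ and take expectations under the law proportional to $\varphi$ on $C_{kj}^\eps$. For free $h$, let $\mu_h=-\E[w_h/t\mid t]$, so that $\sum_h\mu_h=1+\eps$. By (F4), given $t$, the density of one free coordinate, or of the sum of two, is at least as large at $-z$ as at $z$ for $z\ge0$. In particular $0\le\mu_h\le1$.

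Let $h\ne k-1$ be free. Given $t$ and $w_h+w_{k-1}=z$, the difference $w_h-w_{k-1}$ is a Gaussian with mean $z(p_h-u)/(p_h+u)$, truncated to $[-2t+|z|,2t-|z|]$. Its conditional mean is odd in $z$ and nonnegative for $z\ge0$. Averaging over $z$ gives $\mu_{k-1}\le\mu_h$. Hence $\mu_{k-1}\le(1+\eps)/m$.

Given $t$, each $w_h/t$ has a strictly log-concave density on a subinterval of $[-1,1]$. Lemma~\ref{lem:logconcave} therefore gives
\[
\sum_{h\text{ free}}\E w_h^2\le\frac{m+2+2\eps}3\,\E t^2,\qquad
\E\theta_{k-1}>\frac13\Bigl(1-\frac{(1+\eps)^2}{m^2}\Bigr)\E t^2 .
\]
All atoms other than $v$ are at least $u$, so (F3) yields $m\le\bigl(\frac1v+\frac{m+5+2\eps}{3u}\bigr)\E t^2$. Inserting these bounds into \eqref{eq:dlow}, we obtain
\begin{equation}\label{eq:bd}
b_{kj}^-<\frac{3u+(m+3)v}{m}\,d_j^-,\qquad
b_{kj}^+<\frac{m\,(3u+(m+7)v)}{m^2-4}\,d_j^+ .
\end{equation}

\textbf{Shrinking the other masses.} Choose $q_j\in[u,p_j]$ for $j\le k-2$, and let $M=\sigma+\sum_jq_j$. By \eqref{eq:T},
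\[
T=4b_{k-1,k}^++2\sum_{j,\eps}b_{kj}^\eps-(1-2u)S+2\sum_jp_j(d_j^--d_j^+).
\]
By \eqref{eq:sign}, $2\sum_j(p_j-q_j)(d_j^--d_j^+)\le(1-M)(T+S)$. By (F1), $b_{k-1,k}^+\le\frac1m\sum_jb_{kj}^+$. Together with \eqref{eq:bd}, these give
\[
0\le MT<\sum_j\bigl(A_j^-d_j^-+A_j^+d_j^+\bigr),
\]
where
\[
A_j^-=\frac{2(m+3)}m\,\sigma-M+2q_j,\qquad
A_j^+=\frac{6u+2(m+7)v}{m-2}-M-2(q_j-u).
\]
Thus some $A_j^\eps$ is positive.

First take all $q_j=u$, so that $M=(m+1)u+v$. For fixed $u,v$, both coefficients decrease in $m$. At $m=6$ they are $2(v-u)$ and $\frac{11}2(v-u)$, and neither is positive. Hence $m\le5$. At $m=5$ they are $(11v-4u)/5$ and $7v-4u$, which forces $v\ge4u/11$.

Next take $q_j=p_j$, so that $M=1$. Then $A_j^-\le\frac{2(m+3)}m\sigma-(1-2y)$ and $A_j^+\le\frac{m+10}{m-2}\sigma-1$. This proves \eqref{eq:sigma}.
\end{proof}

\subsection{All atoms but the smallest are equal}

We write $g[a,b]=(g(b)-g(a))/(b-a)$, with $g[a,a]=g'(a)$, and set
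\[
g_r(z)=\Bigl(\frac z{z+r}\Bigr)^{m/2}.
\]

\begin{lemma}[Comparing three atoms]\label{lem:three}
If $p$ is a local maximizer of $\Psi$ among distributions with $k\ge5$ positive entries, and $W(p)\ge3/2$, then $p_1=p_{k-1}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pair} we have $T\ge0$, so Lemma~\ref{lem:seven} applies and $m\in\{3,4,5\}$. Suppose that $y>u$. Then $T':=T(1,k-1)$ vanishes. We shall show that $T'>0$. Write $d_j'=d_j(1,k-1)$ and $J=\{2,\dots,k-2\}$, so that $|J|=m-1$.

\medskip\noindent\textbf{Step 1: $y\le2/5$.}
Write $p=(y,(1-y)q)$. Let $Z$ be standard normal and independent of $G(q)$, and put $A(a)=\E\|(aZ,\,G(q)-aZq)\|_\infty$. Comparing covariances gives
\[
\Psi\bigl(x,(1-x)q\bigr)=\sqrt{1-x}\,A(\sqrt x).
\]
Stationarity at $x=y$ says that $A'(\sqrt y)=\sqrt y\,\Psi(p)/(1-y)^{3/2}$. Since $A$ is $\sqrt{2/\pi}$-Lipschitz, we get $y/(1-y)^3\le4/W(p)^2\le16/9$. Hence $y\le2/5$.

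\medskip\noindent\textbf{Step 2: Integration along rays.}
For distinct $j,h\ne k-1$, define
\[
\beta_{j,h}(z)=\int_{C_{k-1,j}}\varphi\,\exp\bigl((1/u-1/z)\theta_h\bigr).
\]
Then $\beta_{j,h}(u)=b_{k-1,j}$, and $\beta_{j,h}(p_h)=b_{hj}$ by (F1). On the ray $w=t\omega$ with $\|\omega\|_\infty=1$, the integrand is proportional to
\[
\exp\Bigl(-\frac{t^2}2\Bigl(\Lambda+\frac{1-\omega_h^2}z\Bigr)\Bigr),\qquad
\Lambda=\frac1{p_j}+\frac{\omega_h^2}u+\sum_{l\text{ free}}\frac{\omega_l^2}{p_l}.
\]
Integrating against $t^{m-1}dt$ gives a positive multiple of $g_r(z)$, with $r=(1-\omega_h^2)/\Lambda$. So $\beta_{j,h}$ is a positive mixture of functions $g_r$ with $r\le p_j$. If $\eps=+1$, the free $\omega_l$ sum to $-2$. Cauchy--Schwarz then gives $\Lambda\ge1/p_j+4/(1-p_j)\ge9$, so in this case also $r\le1/9$.

We draw two consequences. First, by (F2),
\begin{equation}\label{eq:slopes}
d_j=\beta_{j,k}[v,u],\qquad d_j'=\beta_{j,1}[u,y]\le\beta_{j,k}[u,y]\qquad(j\in J).
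\end{equation}
Second,
\begin{equation}\label{eq:smallest}
d_k'\le d_j'\quad(j\in J),\qquad\quad d_k'\le d_j\quad(1\le j\le k-2).
\end{equation}
The first inequality in \eqref{eq:smallest} follows from (F1) by exchanging $w_j$ and $w_k$ in the integral for $\beta_{k,1}[u,y]$, whose integrand is nonnegative. For the second, note that $g_r$ is concave on $[(m-2)r/4,\infty)$. In $\beta_{k,j}$ only values $r\le v$ occur, so $\beta_{k,j}$ is concave on $[u,\infty)$. Using (F2), concavity, (F1) and \eqref{eq:dlow} in turn,
\[
d_k'=\beta_{k,1}[u,y]\le\beta_{k,j}[u,y]\le\frac1{u^2}\int_{C_{k-1,k}}\varphi\,\theta_j\le\frac1{u^2}\int_{C_{jk}}\varphi\,\theta_{k-1}\le d_j .
\]

\medskip\noindent\textbf{Step 3: Comparing $T'$ with $T$.}
Put $a_j^\eps=1-2y+2\eps p_j$. The symmetry of the brackets in \eqref{eq:T} lets us cancel the terms $2b_{k-1,j}^\eps$ for $j\in J$, and the terms $2b_{1k}^\eps$. This leaves
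\begin{align*}
T'-T={}&4(b_{1,k-1}^+-b_{k-1,k}^+)+\sum_\eps\bigl[(1-2u+2\eps y)d_1^\eps-(1-2u+2\eps v)d_k'^{\,\eps}\bigr]\\
&+\sum_{j\in J}\sum_\eps\bigl[a_j^\eps(d_j^\eps-d_j'^{\,\eps})+2(y-v)d_j^\eps\bigr].
\end{align*}
Define
\[
\eta=(2y+2u-1)_+<1,\qquad\tau=2(y-v)-\eta=\min\{2(y-v),\,1-2\sigma\}.
\]
Since $k\ge5$, we have $y+2\sigma\le1$, and so $\tau\ge y-v>0$. Inequality \eqref{eq:sign} with $j=1$ reads $T\ge d_1^--3d_1^+-\sum_{j\in J}\sum_\eps d_j^\eps$. Adding $\eta$ times this to the identity above gives
\begin{equation}\label{eq:master}
T'-(1-\eta)T\ge R_0^-+R_0^++\sum_{j\in J}(R_j^-+R_j^+),
\end{equation}
where
\begin{align*}
R_0^-&=(1-2u-2y+\eta)d_1^--(1-2u-2v)d_k'^{\,-},\\
R_0^+&=4(b_{1,k-1}^+-b_{k-1,k}^+)+(1-2u+2y-3\eta)d_1^+-(1-2u+2v)d_k'^{\,+},\\
R_j^\eps&=a_j^\eps(d_j^\eps-d_j'^{\,\eps})+\tau d_j^\eps .
\end{align*}
The coefficients of $d_1^-$ and $d_1^+$ are nonnegative: when $\eta>0$ they equal $0$ and $4(1-y-2u)$. Also $b_{1,k-1}-b_{k-1,k}=(u-v)d_1+(y-u)d_k'$. Since $d_1\ge d_k'$, it follows that
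\begin{equation}\label{eq:R0}
R_0^-\ge-\tau d_k'^{\,-},\qquad R_0^+\ge3\tau d_k'^{\,+}>0 .
\end{equation}

\medskip\noindent\textbf{Step 4: The terms with $j\in J$.}
By Step 1 and Lemma~\ref{lem:seven}, the hypotheses of Lemma~\ref{lem:scalar} hold. Its conclusion is linear in $g_r$, so it passes to the mixture $\beta_{j,k}$, and then by \eqref{eq:slopes} to $d_j$ and $d_j'$.

For $\eps=+1$, case (a) of that lemma gives $d_j'-d_j\le(y-v)d_j\le\tau d_j$. As $0<a_j^+\le1$, we conclude that $R_j^+\ge0$.

For $\eps=-1$, we claim that
\begin{equation}\label{eq:Rj}
R_j^-\ge\frac{\tau}{m-1}\,d_k'^{\,-}.
\end{equation}
Suppose first that $a_j^-\le0$. Then $R_j^-=(a_j^-+\tau)d_j+(-a_j^-)d_j'$, where
\[
a_j^-+\tau=\min\{1-2p_j-2v,\ 2(1-y-p_j-\sigma)\}\ge0 .
\]
So \eqref{eq:smallest} gives $R_j^-\ge\tau d_k'$. Suppose next that $a_j^->0$. Then $\eta=0$ and $p_j\le\min\{y,\frac12-y\}$. Case (b) of Lemma~\ref{lem:scalar} with $r_0=p_j$ gives $(c-2y)(d_j'-d_j)\le\tau d_j$, where $c-2y\ge\frac{m-1}{m-2}a_j^-$. Hence $a_j^-(d_j'-d_j)\le\frac{m-2}{m-1}\tau d_j$, that is, $R_j^-\ge\tau d_j/(m-1)$. Again \eqref{eq:smallest} gives \eqref{eq:Rj}.

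The $m-1$ terms in \eqref{eq:Rj} compensate for $R_0^-$. By \eqref{eq:master} and \eqref{eq:R0}, we get $T'>(1-\eta)T\ge0$, a contradiction.
\end{proof}

\subsection{The smallest atom}

\begin{lemma}[Between two uniform distributions]\label{lem:last}
For $0<x<1/k$, let $p(x)=(y,\dots,y,x)$ with $y=(1-x)/(k-1)$. If $k\in\{6,7\}$, then $x\mapsto\Psi(p(x))$ has no local maximum in $(0,1/k)$. If $k=5$, then $\Psi(p(x))<\Psi(U_5)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pair} and symmetry, $\frac d{dx}\Psi(p(x))$ has the sign of $T(1,k)$. Let $s=y/x-1>0$, which decreases in $x$, and define
\[
B^\eps(s)=\int_{C_{12}^\eps}e^{-(|w|^2+st^2)/2},\qquad
I^\eps(s)=\frac12\int_{C_{12}^\eps}\int_{w_3^2}^{t^2}e^{-(|w|^2+sz)/2}\,dz,
\]
where $|w|$ is the Euclidean norm. Rescale $w$ by $\sqrt y$. Up to a common positive factor, for $1<j<k$ we have $b_{kj}=b_{k1}=B$ and $b_{1j}=B+sI$, so $d_j(1,k)=I/x$. Since $1/x=m+2+(m+1)s$, the quantity $T(1,k)$ has the sign of $P-Q$, where
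\begin{align*}
P&=2B^-+(2+4/m)B^+,\\
Q&=\bigl(m-2+(m-3)s\bigr)I^-+\bigl(m+2+(m+1)s\bigr)I^+ .
\end{align*}

\textbf{The cases $k=6,7$.} Consider the probability law given by the integrand of $B$. Given $t$, the free coordinates are exchangeable with mean $-(1+\eps)t/m$. By (F3) and Lemma~\ref{lem:logconcave},
\[
m\le\Bigl(2+s+\frac{m+8/m}3\Bigr)\E t^2\le(s+4.2)\,\E t^2 .
\]
Thus $(\log B)'=-\frac12\E t^2\le-\frac{m/2}{s+4.2}$.

Now consider the law of $(w,z)$ given by the integrand of $I$. Scaling $(w,z)$ to $(\lambda w,\lambda^2z)$ shows that $\E(|w|^2+sz)=m+2$. The density decreases in $z$, so $\E z\le\frac12\E(t^2+w_3^2)$. The marginal density of $w$ is proportional to $e^{-|w|^2/2}(e^{-sw_3^2/2}-e^{-st^2/2})$, so the exchange argument of (F2) gives $\E w_4^2\ge\E w_3^2$. Therefore $\E|w|^2\ge2\E(t^2+w_3^2)\ge4\E z$, and $(\log I)'=-\frac12\E z\ge-\frac{m/2+1}{s+4}$.

Both linear factors in $Q$ have logarithmic derivative at least $1/(s+2)$. Altogether,
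\[
\Bigl(\log\frac QP\Bigr)'\ge\frac1{s+2}-\frac{m/2+1}{s+4}+\frac{m/2}{s+4.2}
=\frac1{s+4}\Bigl(\frac2{s+2}-\frac{0.1\,m}{s+4.2}\Bigr)>0 .
\]
So $P-Q$ has at most one zero, and as $x$ increases through it, $P-Q$ passes from negative to positive. This excludes a local maximum.

\medskip
\textbf{The case $k=5$, $x\ge1/19$.} Here $s\le7/2$. On each cone we have $t^2-w_3^2\le\gamma^\eps|w|^2$, with $\gamma^-=1/2$ and $\gamma^+=5/19$. The first bound is clear. For the second, write $w_3=-at$. Then $|w|^2\ge\bigl(2+a^2+\frac12(2-a)^2\bigr)t^2$, and the claim reduces to $1-10a+26.5a^2\ge0$. Integrating along rays gives $B+sI\le(1+\gamma s)^{3/2}B$. The function $((1+\gamma s)^{3/2}-1)/s$ increases in $s$, and evaluating it at $s=7/2$ yields
\[
I^-\le1.02\,B^-,\qquad(5+4s)I^+\le9.03\,B^+ .
\]
Next, $B^+\le B^-/6$. Indeed, at $t=1$ the free coordinates of $C_{12}^+$ range over the triangle whose vertices are the permutations of $(0,-1,-1)$. Those of $C_{12}^-$ range over the hexagon whose vertices are the permutations of $(1,0,-1)$. The hexagon consists of six copies of the triangle. An isometry from a copy onto the triangle changes the squared norm by an affine function with vertex values $0,0,2$, so it never decreases the norm. Consequently $P-Q\ge0.98B^--5.7B^+>0$, and $\Psi(p(x))$ increases strictly on $[1/19,1/5]$.

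\medskip
\textbf{The case $k=5$, $x\le1/19$.} Differences among $\pm G_1,\dots,\pm G_4$ have variances $2y$, $2y(1-2y)$ and $4y(1-y)$, all increasing for $y\le1/4$. By the Sudakov--Fernique inequality, the expected maximum of a centered Gaussian vector is monotone in these variances. Hence
\begin{equation}\label{eq:four}
W(y,y,y,y)\le W(U_4)=3/2\qquad(y\le1/4).
\end{equation}
Let $Y=\max_{i\le4}|G_i|$. It remains to bound $\E(|G_5|-Y)_+=\E\int_0^{|G_5|}\mathbf 1\{Y\le a\}\,da$. For $z\ge0$, the slice $\{w\in[-a,a]^4:\sum_iw_i=-z\}$ has coordinate volume $\frac16[(4a-z)_+^3-4(2a-z)_+^3]$. The integral of this over $a\in[0,z]$ is $\frac{73}{96}z^4$. On the slice, $\prod_{i\le4}\phi_i(w_i)\le(2\pi y)^{-2}e^{-z^2/(8y)}$. Using $4y=1-x$, we find
\[
\sqrt{2\pi}\,\E(|G_5|-Y)_+\le\frac{4\pi}{(2\pi y)^2}\cdot\frac{73}{96}\int_0^\infty z^4\phi_5(z)e^{-z^2/(8y)}dz
=\frac{73}{4\pi}x^2\sqrt{1-x}<0.0157 .
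\]
So $W(p(x))<1.5157<W(U_5)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\paragraph{Finite alphabets.}
Let $p$ maximize $\Psi$ over distributions on $K\ge5$ symbols, and let $k$ be the size of its support. Then $W(p)\ge W(U_5)>3/2$, so $k\ge5$ by Lemma~\ref{lem:values}. Lemmas~\ref{lem:pair} and~\ref{lem:seven} give $k\le7$. Lemmas~\ref{lem:three} and~\ref{lem:last} give $p^\downarrow=U_k$, and Lemma~\ref{lem:values} gives $k=5$. This proves the theorem for finitely supported distributions.

\paragraph{General sequences.}
Let $p$ be nonincreasing with sum at most one. Appending entries cannot decrease $\Psi$. If $p_8=0$, append the missing mass as one entry to get $\Psi(p)\le\kappa$. Equality requires $p=U_5$ or $p=(\frac15,\frac15,\frac15,\frac15)$, and \eqref{eq:four} excludes the latter.

Suppose that $p_8>0$. Let $q$ be the distribution consisting of $p_1,\dots,p_8$, as many further entries equal to $p_8$ as fit, and one entry for any remainder. It has finite support of size at least eight, so $\Psi(q)<\kappa$.

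Fix $L\ge8$. Complete $(p_1,\dots,p_L)$ to a distribution on a finite alphabet by appending entries of size at most $p_8$. Maximize $\Psi$ over distributions on this alphabet whose first eight entries are $p_1,\dots,p_8$ and whose other entries lie in $[0,p_8]$. If a maximizer had two entries in $(0,p_8)$, mass could move in both directions between its two smallest atoms. Lemmas~\ref{lem:pair} and~\ref{lem:seven} would then bound its support by seven, which is impossible. So the maximizer is a rearrangement of $q$, and $\Psi(p_1,\dots,p_L)\le\Psi(q)$. Letting $L\to\infty$ gives $\Psi(p)\le\Psi(q)<\kappa$. \qed

\section*{Impact Statement}

This is a mathematical study of a classical estimation problem. It uses no data, and we foresee no direct societal risk.

\appendix
\section{Auxiliary Lemmas}

\subsection{A second-moment bound}

\begin{lemma}\label{lem:logconcave}
If $X\in[-1,1]$ has mean $\mu$ and a density that is strictly log-concave on its support, then $\E X^2<(1+2\mu^2)/3$.
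\end{lemma}

\begin{proof}
We use the standard two-crossing comparison. Let $f$ be the density of $X$. Let $Y$ have density $g(x)\propto e^{hx}$ on $[-1,1]$, with $h$ chosen so that $\E Y=\mu$. The set $\{f\ge g\}$ is an interval, with endpoints $a$ and $b$ say, and $f\ne g$. Hence
\[
\E X^2-\E Y^2=\int(x-a)(x-b)(f-g)\,dx<0 .
\]
If $h=0$ we are done. Otherwise $\mu=\mu(h)=\coth h-1/h$ and $\E Y^2=1-2\mu/h$. The expansion $\mu(h)=\sum_{j\ge1}2h/(h^2+\pi^2j^2)$ shows that $\mu'(h)\le\mu/h$. So $\E Y^2-\mu^2=\mu'(h)\le(1-\E Y^2)/2$, which rearranges to $\E Y^2\le(1+2\mu^2)/3$.
\end{proof}

\subsection{An inequality between slopes}

\begin{lemma}\label{lem:scalar}
Let $m\in\{3,4,5\}$, $0<v\le u<y$ and $\frac1{m+2}\le y\le\frac25$. Assume that $\sigma=u+v$ satisfies \eqref{eq:sigma}, and that $v\ge4u/11$ if $m=5$. Then
\begin{equation}\label{eq:scalar}
(c-2y)\bigl(g_r[u,y]-g_r[v,u]\bigr)\le2(y-v)\,g_r[v,u]\qquad(0\le r\le r_0)
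\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $r_0=1/9$ and $c=3$;
\item[(b)] $0<r_0\le\min\{y,\frac12-y\}$ and $c=\frac{m-1}{m-2}(1-2r_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{A sufficient condition.} The case $r=0$ is trivial. For $r>0$, let $\xi(z)=z/(z+r)$ and $\Xi=\xi(v)+\xi(u)+\xi(y)$. We claim that \eqref{eq:scalar} follows from
\begin{equation}\label{eq:Xi}
\nu_m\Xi\ge\frac c{c+2r},\qquad\nu_3=\nu_4=1,\quad\nu_5=\frac79 .
\end{equation}
Inequality \eqref{eq:scalar} says that $(c-2z)g_r(z)$ has a nonpositive second divided difference at $v,u,y$. We have
\[
(c-2z)g_r(z)=\frac{z+r}r\,h(\xi(z)),\qquad h(\xi)=c\,\xi^{m/2}-(c+2r)\xi^{m/2+1}.
\]
Multiplication by $z+r$ takes affine functions of $\xi$ to affine functions of $z$. It therefore suffices that $h$ have a nonpositive second divided difference at $\xi(v),\xi(u),\xi(y)$. By the Hermite--Genocchi formula, that difference is
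\[
\tfrac12\E h''(\zeta)=\tfrac m8\,\E\bigl[\zeta^{m/2-2}\bigl((m-2)c-(m+2)(c+2r)\zeta\bigr)\bigr],
\]
where $\zeta$ is a uniformly random convex combination of the three points. Here $\E\zeta=\Xi/3$. For $m\ge4$ we have $\E\zeta^{m/2-1}\ge\E\zeta\cdot\E\zeta^{m/2-2}$, and the claim follows. For $m=3$, note that \eqref{eq:scalar} is an upper bound on $g_r[u,y]/g_r[v,u]$. Since $\xi^{3/2}$ is a concave increasing function of $\xi^2$, this ratio is at most its value for $m=4$. The claim is proved.

In both cases $c\ge2y$, so $(c+2r)\Xi$ is nonincreasing in $r$. It is thus enough to check \eqref{eq:Xi} at $r=r_0$. By Cauchy--Schwarz,
\[
\Xi\ge\frac\sigma{r+\alpha\sigma}+\frac y{r+y},\qquad\alpha=\frac{u^2+v^2}{\sigma^2}\le1,
\]
and $\alpha\le137/225<0.61$ when $m=5$.

\medskip
\textbf{The cases $m=3,4$.} Here $\sigma\ge\min\{(1-2y)/4,\,1/13\}$ and $y\ge1/6$. Suppose that $\sigma\ge1/13$. In (a), $\Xi\ge\frac9{22}+\frac35>1$. In (b),
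\[
\Xi\ge\frac1{1+13r}+\frac12\ge\frac{1-2r}{1-r}\ge\frac c{c+2r},
\]
where the middle inequality is $1-12r+39r^2\ge0$. Suppose instead that $\sigma<1/13$. Then $\sigma\ge(1-2y)/4\ge1/20$ and $y>1/3$. In (a), $\Xi\ge\frac9{29}+\frac34>1$. In (b), $\sigma\ge r/2$ and $y\ge2r$, so $\Xi\ge\frac13+\frac23=1$.

\medskip
\textbf{The case $m=5$.} Let $\sigma_0(y)=\min\{\frac5{16}(1-2y),\frac15\}$. Then
\[
\Xi\ge X(y):=\frac{\sigma_0(y)}{r+0.61\,\sigma_0(y)}+\frac y{r+y}.
\]
The function $X$ is concave, so it suffices to check the endpoints of the range of $y$. In (a), both $X(1/7)$ and $X(2/5)$ exceed $1.2$, and $\frac79\cdot1.2>\frac{27}{29}$.

In (b), $c/(c+2r)=2(1-2r)/(2-r)\le1-\frac32r$. So it suffices to show $X(y)\ge1.29-1.9r$ at $y=\frac12-r$ and at $y=r$, where $r\le1/4$. At both points $\sigma_0\ge5r/8$, so the first term of $X$ is at least $0.45$. Thus $X(\frac12-r)\ge1.45-2r$, which is enough. Likewise $X(r)\ge0.95$, which is enough if $r\ge0.18$. If $r\le0.18$, then
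\[
X(r)=\frac1{0.61+5r}+\frac12\ge1.89-5r\ge1.29-1.9r .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:values}}

\paragraph{At most four symbols.}
If $w_1+\dots+w_4=0$, then $\|w\|_\infty=\frac12\sum_{j=2}^4|w_1+w_j|$. Hence
\[
W(p)=\sum_{j=2}^4\sqrt{(p_1+p_j)(1-p_1-p_j)}\le\frac32,
\]
with equality only at $U_4$. If $p_4=0$, this equals $\sum_i\sqrt{p_i(1-p_i)}$, and strict concavity settles $K=2,3$.

\paragraph{A formula for $U_k$.}
Let $k\ge5$. Summing the second identity in \eqref{eq:stein} over $i=j$ gives $\Psi=2\sqrt{2\pi}\operatorname{tr}(\Gamma\Sigma)$. At $U_k$, conditionally on $G_i=\eps G_j$, the vector $G$ is isotropic in the span of $C_{ij}^\eps$. Let $\Omega^\eps$ be the fraction of the unit sphere of that span covered by the cone. Then $2\pi b_{ij}^\eps=\Omega^\eps/\sqrt{\operatorname{Var}(G_i-\eps G_j)}$, and so
\begin{equation}\label{eq:edges}
W(U_k)=k(k-1)\Bigl(\sqrt{\frac2k}\;\Omega^++\frac{\sqrt{2(k-2)}}k\,\Omega^-\Bigr).
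\end{equation}

\paragraph{Five symbols.}
The extreme rays of $C_{12}^+$ and $C_{12}^-$ are generated by $(1,1,0,-1,-1)$ and $(1,-1,1,0,-1)$, with the last three entries permuted. They span a regular spherical triangle with angles $\arccos\frac37$ and a regular spherical hexagon with angles $\pi-\arccos\frac57$. By Girard's formula,
\[
4\pi\Omega^+=3\arccos\tfrac37-\pi,\qquad4\pi\Omega^-=2\pi-6\arccos\tfrac57 .
\]
Now \eqref{eq:edges} gives $W(U_5)=\sqrt{2\pi}\,\kappa=1.5161\ldots$.

\paragraph{Six symbols.}
The extreme rays are generated by $(1,1,1,-1,-1,-1)$ and $(1,-1,1,1,-1,-1)$, with the last four entries permuted. They span a regular tetrahedron and a regular octahedron in $S^3$, both of edge length $L=\arccos\frac13$. For edge length $\ell$ and $c=\cos\ell$, these solids have dihedral angles
\[
\frac\pi2-\arcsin\frac c{1+2c}\qquad\text{and}\qquad\frac\pi2+\arcsin\frac1{1+2c}.
\]
Schl\"afli's formula \citep{Mil} states that $d\mathrm{Vol}=\frac12\sum_e\ell_e\,d\vartheta_e$ for a polyhedron in $S^3$ with edge lengths $\ell_e$ and dihedral angles $\vartheta_e$. As $\mathrm{Vol}(S^3)=2\pi^2$, formula \eqref{eq:edges} becomes
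\[
W(U_6)=\frac{15}{\pi^2}\int_0^L\bigl(\Theta(L)-\Theta(\ell)\bigr)d\ell,\qquad
\Theta(\ell)=2\sqrt2\arcsin\frac1{1+2c}-\sqrt3\arcsin\frac c{1+2c}.
\]
The derivative $\Theta'(\ell)=\frac{\sqrt{1-c}}{1+2c}\bigl(\frac{2\sqrt2}{\sqrt c}+\frac{\sqrt3}{\sqrt{1+3c}}\bigr)$ increases in $\ell$. So $\Theta$ is convex, and the midpoint rule bounds its mean from below. At $\ell=L/12,3L/12,\dots,11L/12$, the values of $\Theta$ exceed
\[
0.377,\quad0.414,\quad0.495,\quad0.632,\quad0.850,\quad1.205,
\]
whose average exceeds $0.662$. Also $\Theta(L)<1.472$ and $15L/\pi^2<1.871$. Hence $W(U_6)<1.871\cdot0.81<1.516$.

\paragraph{Seven symbols.}
For a centered Gaussian vector, $\mathbb P(\max_i|G_i|\le t)\ge\prod_i\mathbb P(|G_i|\le t)$ \citep{Sid}. With $F(t)=\operatorname{erf}(t/\sqrt2)$, this gives
\[
W(U_7)\le\frac{\sqrt{12\pi}}7\int_0^\infty\bigl(1-F(t)^7\bigr)dt .
\]
The trapezoidal sum with step $1/3$ is
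\[
\frac13\Bigl(\frac12+\sum_{j\ge1}\bigl(1-F(j/3)^7\bigr)\Bigr)=1.7238\ldots
\]
The first three derivatives of $F^7$ vanish at zero. By the Euler--Maclaurin formula, the error is therefore at most $\frac{3^{-4}}{720}\int_0^\infty|(F^7)^{(4)}|$. With $f=F'$,
\[
(F^7)^{(4)}=840F^3f^4-1260\,tF^4f^3+42(7t^2-4)F^5f^2-7(t^3-3t)F^6f .
\]
We have $f^3\le0.508$, $tf^2\le0.274$, $|7t^2-4|f\le3.2$, $\int|t^3-3t|f\le\sqrt6$ and $\int F^jf=1/(j+1)$. So the four terms contribute at most $107$, $70$, $23$ and $18$, and the error is less than $0.004$. Hence $W(U_7)<1.728\sqrt{12\pi}/7<1.516$. \qed

\end{document}
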